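# Reliability of a Gaussian Relay Channel When the State Is the Only Noise and Only the Relay Knows It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian relay channel is considered in which an additive white state is the only disturbance. The relay alone learns the state, strictly causally, and it confers with the source over links of finite capacity. Powers are constrained in expectation. Li, Simeone and Yener showed that the relay's power counts in full toward capacity even without conferencing, and explained this by a Schalkwijk–Kailath scheme. This paper asks whether the relay also provides the reliability of feedback. First, it is shown that the error probability can decay superexponentially at all rates below capacity if and only if the total conferencing capacity reaches an explicit threshold. Next, without conferencing, the exact quadratic behavior of the reliability function at capacity is found for all positive powers. Finally, again without conferencing, the gap between capacity and the supremum of the rates with superexponential decay is bounded from both sides. The ratio of the bounds tends to one as the total power grows.

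## I. Introduction

A node located near an interferer can measure the interference that affects a distant receiver, but only after it has occurred. Such strictly causal state information cannot raise the capacity of a memoryless point-to-point channel. Lapidoth and Steinberg [1] found that it can do so when there are two transmitters. Li, Simeone and Yener [2] then considered a source assisted by a relay that alone knows the past state, with conferencing links between the two. Further capacity results for related models are given in [3].

One result of [2] concerns the channel $Y=X+X_R+S$, with source power $P$, relay power $P_R$ and a white Gaussian state of unit variance. Without conferencing, its capacity is $\frac12\log(1+P+P_R)$, although the relay knows nothing about the message. In [2, Remark 13] this is explained by splitting the message. A part of rate $\frac12\log(1+P_R)$ is carried by a Schalkwijk–Kailath scheme [4] run by the relay, and the rest by an ordinary block code. A single transmitter holding both the message and the past state would have feedback, and hence a doubly exponential decay of the error probability up to capacity [4], [5]. It is natural to ask how much of this reliability survives when the message and the state are held by different nodes.

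In previous work, error exponents have been bounded for a helper that describes the noise to the encoder over a rate-limited link [6], and for active noisy feedback [7]. Capacity with both a helper and feedback is studied in [8]. For the channel of [2], the only statement on superexponential decay that we know is the one implicit in [2, Remark 13]: dropping the block code gives doubly exponential decay below $\frac12\log(1+P_R)$. We know of no earlier upper bound on its reliability function below capacity.

In this work, we show that the reliability of feedback is available up to capacity exactly when the total conferencing capacity is at least

$$C_{th}=\frac12\log\frac{1+P+P_R+2\sqrt{Pm}}{1+P_R-m},\qquad m=\min(P,P_R). \tag{1}$$

The direction of the links does not matter. Without conferencing, let $T=1+P+P_R$. We prove that the reliability function satisfies $E(R)\sim(C-R)^2/(2V)$ at the capacity $C$, where $V=\lambda P/T$ and $\lambda\in(0,1)$ solves $\lambda=T^{-(1-\lambda)T/P}$. We also prove that superexponential decay ends at a distance from capacity that is asymptotic to $\frac{P}{2T}T^{-T/P}$ as $T\to\infty$.

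The obstacle is the inner product of the source codeword with $X_R+S$, which neither node can observe. A similar term occurs in second-order achievability bounds for the Gaussian multiple access channel (MAC) [9]; see [10], [11] for second-order converses. Here the relay can also alter the law of the noise, so an upper bound must cover all nonlinear relay strategies. We construct couplings that preserve the laws of the codeword and of the noise while correlating them negatively. The use of atypically correlated pairs is familiar from uniquely decodable codes for the binary adder channel [12]. Our couplings are built from Eldan's stochastic localization [13] and from the innovations process of filtering theory [14].

Section II gives the model and its capacity. Section III contains two achievable schemes and two upper bounds. These are combined in Section IV for the case of no conferencing, and in Section V for arbitrary links. Section VI concludes, and the appendices prove the upper bounds.

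All logarithms are natural. Symbols such as $X,S,Y$ without a time index denote vectors of length $n$, and $|\cdot|$ is the Euclidean norm. Inequalities between symmetric matrices refer to the positive semidefinite order. We write $d(y)=y-1-\log y$.

## II. System Model

The destination receives

$$Y_i=X_i+X_{R,i}+S_i,\qquad i=1,\dots,n,$$

where the $S_i$ are i.i.d. $\mathcal N(0,1)$. This is the Gaussian model of [2] with $N_0=0$, scaled to unit state variance. Throughout, $P,P_R>0$ and

$$Q=1+P_R,\qquad T=P+Q.$$

The source-to-relay and relay-to-source links have finite capacities $C_{SR}$ and $C_{RS}$, with sum $C_{sum}$.

**Definition 1.** An $(M,n)$ code for a message $W$, uniform on $\{0,\dots,M-1\}$ and independent of $S$, consists of the following measurable maps.

1. Conferencing symbols $U_{SR,i}$, determined by $(W,U_{RS}^{i-1})$, and $U_{RS,i}$, determined by $(S^{i-1},U_{SR}^{i-1})$. The logarithms of their alphabet sizes sum over $i$ to at most $nC_{SR}$ and $nC_{RS}$, respectively.
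2. Source inputs $X_i$, determined by $(W,U_{RS}^i)$, with $\mathbb E|X|^2\le nP$.
3. Relay inputs $X_{R,i}$, determined by $(S^{i-1},U_{SR}^i)$, with $\mathbb E|X_R|^2\le nP_R$.
4. An estimate of $W$ determined by $Y$, whose average error probability is denoted by $P_e$.

**Definition 2.** The reliability function $E(R)$ is the supremum of $\liminf-\frac1n\log P_e$ over code sequences with $\liminf\frac1n\log M\ge R$. We set

$$R_\infty=\sup\{R:E(R)=\infty\}.$$

The decay is *doubly exponential* if $P_e\le\exp(-e^{cn})$ for some $c>0$ and all large $n$.

An excess energy of $o(n)$ can be absorbed by appending $o(n)$ idle channel uses, and we do so without further comment. We write $U^i$ for the conferencing symbols in both directions up to time $i$, and we put $U=U^n$ and $N=X_R+S$.

**Lemma 1.** *For any code, $W$ and $S$ are conditionally independent given $U$, and*

$$h(Y|W)=h(S),\qquad h(N|U)=h(S|U). \tag{2}$$

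*Let $a=\frac1n\sum_i\mathbb E\big[\mathbb E[X_i|U^i]^2\big]$ and $b=\frac1n\sum_i\mathbb E\big[\mathbb E[X_{R,i}|U^i]^2\big]$. Then*

$$\mathbb E|Y|^2\le n(T+2\sqrt{ab}),\quad \mathbb E\operatorname{tr}\operatorname{Cov}(X|U)\le n(P-a),\quad \mathbb E\operatorname{tr}\operatorname{Cov}(N|U)\le n(Q-b). \tag{3}$$

*Proof.* The event $\{U^i=u^i\}$ is the product of a set of messages and a set of values of $S^{i-1}$. Thus $W$, $S^{i-1}$ and $(S_i,\dots,S_n)$ are independent given $U^i$, and the last of these keeps its law.

Any map of the form $s_i\mapsto s_i+f_i(s^{i-1})$, $i=1,\dots,n$, is a bijection that preserves Lebesgue measure. The maps $S\mapsto Y$ for fixed $W$ and $S\mapsto N$ for fixed $U$ have this form, which gives (2).

The first bound in (3) follows from the conditional independence and the Cauchy–Schwarz inequality. The other two follow because conditioning on $U$ instead of $U^i$ cannot increase an expected variance. ∎

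**Proposition 1.** *The capacity is $C=\max F(a,b)$ over $0\le a\le P$ and $0\le b\le P_R$, where*

$$F(a,b)=\min\left\{\tfrac12\log(T+2\sqrt{ab}),\ C_{sum}+\tfrac12\log(T-a-b)\right\}.$$

*The maximizer $(a^*,b^*)$ is unique. If $C_{sum}\ge C_{th}$, then $a^*=P$. Otherwise $a^*<P$ and*

$$C=C_{sum}+\tfrac12\log(T-a^*-b^*). \tag{4}$$

*Proof.* For $a<P$, the rate $F(a,b)$ is the limit of the achievable rate of [2, Proposition 10] as the compression noise vanishes. The case $a=P$ follows by continuity. Conversely, Fano's inequality, Lemma 1 and $h(Y)\le nC_{sum}+h(Y|U)$ give

$$(1-P_e)\log M\le nF(a,b)+\log2. \tag{5}$$

For fixed $t=a+b$, the product $ab$ has a unique maximizer. It is $a=b=t/2$ if $t\le2m$, and otherwise the coordinate with the smaller range equals $m$. Along this path the first term of $F$ increases strictly and the second decreases strictly, and the first is no larger at $t=0$. Hence the unique maximizer of $F$ is the point of the path where the terms meet, or its endpoint if they do not meet. On the path, $a=P$ exactly when $t\ge P+m$. Comparing the two terms at $t=P+m$ gives (1). ∎

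**Remark 1.** If independent Gaussian receiver noise is added, then $E(R)<\infty$ for every $R>0$. To see this, reveal $S$ to the destination. With probability at least $1/2$ over $S$, half of the messages produce a total input of energy $O(n)$, and any two of these are confused with probability $e^{-O(n)}$. The question of superexponential decay therefore arises only for $N_0=0$. □

## III. Achievable Schemes and Upper Bounds

### A. Retransmission by the Relay

Both schemes use the following step. In one channel use the source sends $W/M$ and the relay is silent. If $S_0$ and $Y_0$ are the state and the output, then

$$\lfloor MY_0\rfloor\equiv W+J\pmod M,\qquad J=\lfloor MS_0\rfloor\bmod M. \tag{6}$$

The relay knows the *key* $J$, and delivering $J$ delivers $W$. The density of $S_0$ modulo 1 is at most 2, so each value of $J$ has probability at most $2/M$. Treating a noise sample as the message is the idea used in [1], [2], and a discrete form of it appears in [8]. We combine it with rare retransmissions of very high energy, as in [5], [7].

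**Lemma 2.** *Consider codes with $\log M=O(n)$ and events $\mathcal A$, determined by $(S,U)$, with $\Pr(\mathcal A)\le e^{-cn}$ for some $c>0$. With $O(1)$ additional channel uses and $O(1)$ additional energy, the error probability can be reduced to at most*

$$\Pr(\text{error},\mathcal A^c)+\exp(-e^{c'n})$$

*for some $c'>0$ and all large $n$.*

*Proof.* Create a key by (6). Let $\Delta=\lceil e^{cn/8}\rceil$, and write $J$ in base $\Delta$ with digits $j_1,\dots,j_l$, where $l=O(1)$. In $l$ further uses the source is silent. The relay sends $(j_1+1)\Delta,\dots,(j_l+1)\Delta$ if $\mathcal A$ occurred, and zeros otherwise. Its expected energy is at most $l\Delta^4e^{-cn}\to0$.

The destination rounds these outputs to multiples of $\Delta$. Except with probability $2le^{-\Delta^2/8}$, it learns whether $\mathcal A$ occurred and, if so, the value of $J$. ∎

### B. Scheme A: Cooperative Transmission of the Key

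**Proposition 2.** *If $C_{sum}\ge C_{th}$, every rate $0<R<C$ is achievable with doubly exponential decay.*

*Proof.* By Proposition 1, $C=F(P,b^*)$. We can therefore write $R=R_1+R_2+R_3$ with nonnegative terms, where $R_1\le C_{SR}$, $R_2\le C_{RS}$, and either $R_3=0$ or $R_3<\frac12\log(1+P_R-b^*)$.

Split the message into $W_1$, of rate $R_1$, and a remainder. Apply (6) to the remainder, and split its key into $J_2$ and $J_3$, of rates $R_2$ and $R_3$. The source passes $W_1$ to the relay, and the relay passes $J_2$ to the source.

What remains is a Gaussian MAC with common message $(W_1,J_2)$ and a private message $J_3$ at the relay. Use superposition coding, with a common codeword sent at power $P$ by the source and $b^*$ by the relay, and a private codeword of power $P_R-b^*$. The rates satisfy the two usual constraints strictly, the private one being absent if $R_3=0$. Gaussian random coding at slightly smaller powers and Chernoff bounds then give codes that meet the power constraints codeword by codeword and have exponentially small error probability for uniform messages. The nonuniformity of the key costs at most a factor of 2.

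The relay knows all three indices and the state. It can thus compute the output and tell whether the decoder has erred. Apply Lemma 2 with $\mathcal A$ equal to this event. ∎

### C. Scheme B: Noise Shaping Without Conferencing

Let $C_{sum}=0$, so that $C=\frac12\log T$. Define

$$z=\frac TP\log T,\qquad \lambda=e^{-z(1-\lambda)},\qquad \delta=\lambda T,\qquad \alpha=\frac{P}{T-\delta}, \tag{7}$$

where $\lambda$ is the unique root in $(0,1)$. It exists because $T\log T>T-1>P$, so that $z>1$. The function

$$\ell(y)=\frac{\log(T/y)}{T-y}=\int_0^1\frac{du}{uT+(1-u)y}$$

is a convex, strictly decreasing bijection of $(0,\infty)$, and (7) says that

$$\ell(\delta)=\frac{\log T}{P}. \tag{8}$$

Since this exceeds $\ell(1)$, we have $\delta<1$. It follows that

$$0<\alpha<1,\qquad \delta^\alpha T^{1-\alpha}=1,\qquad \alpha\delta+(1-\alpha)T=Q. \tag{9}$$

**Proposition 3.** *Let $C_{sum}=0$ and $\zeta=\sqrt{(T-\delta)/\delta}$. For $0<u<\zeta$,*

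$$E(R)\ge\min\left\{\frac{\alpha u^2}{2},\ \frac\alpha2\log\big(1+(\zeta-u)^2\big)-R\right\}. \tag{10}$$

*Moreover, every positive rate below $C+\frac\alpha2\log(1-\lambda)$ is achievable with doubly exponential decay.*

*Proof.* We first note that a positive definite matrix $K$ of determinant 1 equals $LL^{\mathsf T}$ in some orthonormal basis, with $L$ lower triangular with unit diagonal. This is a case of Horn's theorem [15]. To verify it, choose a unit vector $v$ with $v^{\mathsf T}Kv=1$ as the first basis vector, and apply induction to the Schur complement, which again has determinant 1.

Let $k=\lceil\alpha n\rceil$. Take $K$ with $k$ eigenvalues equal to $\delta_n=T^{1-n/k}$ and the others equal to $T$. By (9), $\delta_n\to\delta$ and $\operatorname{tr}K=nQ+o(n)$. The relay sends $X_R=(L-I)S$. This is strictly causal and has energy $\operatorname{tr}K-n=nP_R+o(n)$.

Now $N=LS$. On a fixed subspace of dimension $k$, its projection $Z$ is white with variance $\delta_n$. The source transmits in this subspace with energy at most $k(T-\delta)=nP+O(1)$, and the destination projects onto it.

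For (10), draw the codewords independently and uniformly on the sphere of that energy, and decode by smallest angle. The event $\mathcal A=\{|Z|^2>k\delta(1+\epsilon)\}$ has exponentially small probability. The component of $Z$ along the transmitted codeword is below $-u\sqrt{k\delta}$ with probability at most $e^{-ku^2/2+o(n)}$. Outside these two events, the angle $\phi$ between the codeword and the projected output satisfies

$$\cot\phi\ge\frac{\zeta-u}{\sqrt{1+\epsilon}}.$$

Another codeword falls within this angle with probability at most $(\sin\phi)^{k-1}$. Apply the union bound, fix a codebook that is no worse than the average, use Lemma 2, and let $\epsilon\to0$.

For the second claim we use Poltyrev's theorem [16]: for $\delta''>\delta'$, there are lattices in $\mathbb R^k$ of covolume $(2\pi e\delta'')^{k/2}$ such that $\mathcal N(0,\delta'I)$ leaves the Voronoi cell with exponentially small probability. Take $\delta''>\delta'>\delta$. By averaging, some translate of the lattice has at least $((T-\delta)/\delta'')^{k/2}e^{-o(n)}$ points of energy at most $k(T-\delta)$. Use these as codewords, with lattice decoding.

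An error requires $Z$ to leave the open Voronoi cell, and the relay can observe this event. Lemma 2 gives doubly exponential decay. As $\delta''\downarrow\delta$, the rate tends to $\frac\alpha2\log\frac{T-\delta}{\delta}=C+\frac\alpha2\log(1-\lambda)$. ∎

**Remark 2.** The total input $X+(L-I)S$ has the form used by Cover and Pombra [17] for channels with feedback. The relay cannot change the determinant of the noise covariance. It instead moves most of the noise into dimensions that the source does not use. The output remains asymptotically white with variance $T$, so no rate is lost. □

### D. Upper Bounds

The first bound holds for arbitrary links.

**Proposition 4.** *Consider codes of lengths $n\to\infty$ with $-\frac1n\log P_e\to\infty$. Suppose that positive constants $p,q,\sigma,\gamma$, with $\tau=p+q$, satisfy the following up to terms $o(n)$:*

$$\mathbb E\operatorname{tr}\operatorname{Cov}(X|U)\le np,\qquad \mathbb E\operatorname{tr}\operatorname{Cov}(N|U)\le nq, \tag{11}$$

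$$h(N|U)\ge\frac n2\log(2\pi e\sigma),\qquad H(W|U)+h(N|U)\ge\frac n2\log(2\pi e\tau)-n\gamma. \tag{12}$$

*Then $\omega=2\tau\gamma/p$ satisfies*

$$(1-2\sqrt\omega)\log\left(1+\frac1\omega\right)\le\frac\tau p\log\frac\tau\sigma. \tag{13}$$

*Proof.* See Appendix A. ∎

The second bound applies to finite exponents.

**Proposition 5.** *If $C_{sum}=0$, then*

$$\limsup_{R\uparrow C}\frac{E(R)}{(C-R)^2}\le\frac{T^2}{2P\delta}.$$

*Proof.* See Appendix B. ∎

**Remark 3.** Both proofs rest on one observation. A very reliable decoder continues to work when $X$ and $N$ are made somewhat dependent. Negative correlation reduces the volume occupied by the output, and with it the number of messages that can be distinguished. A code could avoid this by placing $X$ and $N$ in orthogonal subspaces, but the entropy of $N$ limits how nearly it can do so. □

## IV. Reliability Results With No Message and State Cooperation

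In this section $C_{SR}=C_{RS}=0$, and $z$ and $\lambda$ are given by (7).

### A. The Reliability Function at Capacity

**Proposition 6.** *For all $P,P_R>0$,*

$$\lim_{R\uparrow C}\frac{E(R)}{(C-R)^2}=\frac1{2V},\qquad V=\frac{\lambda P}{T}.$$

*Proof.* Since $V=P\delta/T^2$, the upper bound is Proposition 5. For the lower bound, let $\gamma=C-R$ and fix $0<\theta<1$. As $u\to0$, the second term in (10) is

$$\gamma-\frac{\alpha u\sqrt{\delta(T-\delta)}}{T}+O(u^2).$$

Choose $u=\theta\gamma T/(\alpha\sqrt{\delta(T-\delta)})$. The second term becomes $(1-\theta)\gamma+O(\gamma^2)$, while the first equals $\theta^2\gamma^2/(2V)$. Let $\gamma\to0$ and then $\theta\to1$. ∎

**Remark 4.** Without a relay, the corresponding constant is Shannon's [18]

$$\frac{P}{(1+P)^2}+\frac{P^2}{2(1+P)^2}.$$

The first term comes from the inner product of codeword and noise, and the second from the norm of the noise. As $P_R\to0$, we have $\lambda\to1/(1+P)$, and $V$ tends to the first term. Thus an arbitrarily weak relay removes the second term, whereas no finite relay power removes the first. □

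### B. The Largest Rate With Superexponential Decay

Let $\omega_z$ be the unique root in $(0,1/4)$ of $(1-2\sqrt\omega)\log(1+1/\omega)=z$. On this interval the left side decreases from $\infty$ to 0.

**Proposition 7.** *For all $P,P_R>0$,*

$$\frac{P}{2T}\,\omega_z\ \le\ C-R_\infty\ \le\ \frac{P}{2T}\cdot\frac{-\log(1-\lambda)}{1-\lambda}. \tag{14}$$

*Consequently, as $z\to\infty$,*

$$C-R_\infty=(1+o(1))\,\frac{P}{2T}\,T^{-T/P}. \tag{15}$$

*This limit includes $T\to\infty$ with any division of the power, and $P\to0$ with $P_R$ fixed.*

*Proof.* The right inequality in (14) is Proposition 3. If $R<C$ and $E(R)=\infty$, a diagonal choice gives codes with $\log M\ge nR-o(n)$ and $-\frac1n\log P_e\to\infty$. By Lemma 1, Proposition 4 applies with $p=P$, $q=Q$, $\sigma=1$ and $\gamma=C-R$. This gives the left inequality.

As $z\to\infty$, both $\lambda$ and $\omega_z$ tend to zero. Their defining equations then give $\log(1/\lambda)=z+o(1)$ and $\log(1/\omega_z)=z+o(1)$. Both are therefore asymptotic to $e^{-z}=T^{-T/P}$. ∎

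**Example 1.** Let $P=P_R=1$, as in the numerical results of [2]. Then $C\approx0.5493$ nats, and the Schalkwijk–Kailath part of the scheme in [2] has rate about $0.3466$. Here $\lambda\approx0.0426$, and

$$0.5417\le R_\infty\le0.5471,\qquad \lim_{R\uparrow C}\frac{E(R)}{(C-R)^2}\approx35.2.$$

Doubly exponential decay is thus possible at $98.6\%$ of capacity, while at $99.6\%$ the reliability function is finite.

## V. Reliability With Total Conferencing Capacity Fixed

We now determine how much conferencing closes the gap.

**Proposition 8.** *For all $P,P_R>0$ and all finite $C_{SR},C_{RS}\ge0$, the following are equivalent.*

1. *$C_{SR}+C_{RS}\ge C_{th}$, with $C_{th}$ given by (1).*
2. *Every positive rate below capacity is achievable with doubly exponential decay.*
3. *$R_\infty=C$.*

*Proof.* Statement 1 implies 2 by Proposition 2, and 2 clearly implies 3. Suppose that 3 holds and $C_{sum}<C_{th}$.

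A diagonal choice gives codes with $\frac1n\log M\to C$ and $-\frac1n\log P_e\to\infty$. By (5) and the uniqueness in Proposition 1, their parameters $(a,b)$ converge to $(a^*,b^*)$. By (3), condition (11) holds with

$$p=P-a^*>0,\qquad q=Q-b^*.$$

Since $W$ and $S$ are independent, $I(W;U)+I(S;U)\le I(W,S;U)\le nC_{sum}$. Hence (2) and (4) give

$$h(N|U)\ge h(S)-nC_{sum},$$

$$H(W|U)+h(N|U)\ge\log M+h(S)-nC_{sum}=\frac n2\log(2\pi e(p+q))-o(n).$$

Thus (12) holds with $\sigma=e^{-2C_{sum}}$ and every $\gamma>0$. As $\gamma\to0$, the left side of (13) diverges while the right side is fixed. This is a contradiction. ∎

**Remark 5.** Message and state cooperation are interchangeable in this criterion. If $P\ge P_R$, then $C_{th}$ equals the full-cooperation capacity $\frac12\log(1+(\sqrt P+\sqrt{P_R})^2)$. A stronger relay requires less than full cooperation. For $P=1$ and $P_R=3$, we have $C_{th}\approx0.424$ nats, whereas the full-cooperation capacity is reached only at $C_{sum}\approx1.068$. □

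## VI. Conclusion

When the state is the only noise and powers are constrained in expectation, a relay that knows the past state gives superexponential decay up to capacity exactly when the total conferencing capacity reaches (1). Without conferencing, linear noise shaping with rare retransmissions attains the exact quadratic behavior of the reliability function at capacity. With lattice codes, it also attains the smallest gap $C-R_\infty$ to first order in the limit (15). We have not determined $R_\infty$ exactly at fixed powers when $C_{sum}<C_{th}$, nor the behavior of $E(R)$ at capacity when $0<C_{sum}<C_{th}$.

## Appendix A: Proof of Proposition 4

By (5), $\log M=O(n)$. All $o(\cdot)$ terms below are uniform in $t\in[0,1)$.

**1) Representation of the noise.** Fix a value $u$ of $U$ with positive probability. Given $U=u$, the vector $N$ has a bounded density $f$ and a finite second moment, and hence finite entropy. Let $(B_t,\mathcal F_t)_{0\le t\le1}$ be a standard Brownian motion in $\mathbb R^n$, and let $\varphi$ be the density of $B_1$.

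By Brenier's theorem [19], there is a convex function $\psi$ such that $\nabla\psi(B_1)$ has density $f$. By McCann's theorem [20], its almost-everywhere Hessian satisfies $\varphi=f(\nabla\psi)\det\nabla^2\psi$ almost everywhere. Therefore

$$\mathbb E\log\det\nabla^2\psi(B_1)=h(N|U=u)-\tfrac n2\log(2\pi e).$$

Write

$$N_t=\mathbb E[\nabla\psi(B_1)|\mathcal F_t]=N_0+\int_0^t\Gamma_s\,dB_s.$$

The symmetric matrix $\Gamma_t$ is the distributional Hessian of $\psi$, smoothed by $\mathcal N(0,(1-t)I)$ and evaluated at $B_t$. The singular part of that Hessian is positive semidefinite, so $\Gamma_t\ge\mathbb E[\nabla^2\psi(B_1)|\mathcal F_t]$.

We make this construction for every $u$ and average over $U$. Concavity of $\log\det$, the Itô isometry, (11) and (12) give

$$\mathbb E\log\det\Gamma_t^2\ge n\log\sigma-o(n),\qquad \int_0^1\mathbb E\operatorname{tr}\Gamma_t^2\,dt\le nq+o(n). \tag{16}$$

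**2) The coupling.** Given $U=u$, let $x_w$ be the source input for message $w$, and let $\pi_0$ be the conditional law of $W$. Define

$$d\pi_t(w)=-\frac1\tau\,\pi_t(w)\,\langle x_w-\bar x_t,\,dN_t\rangle,\qquad \bar x_t=\sum_w\pi_t(w)x_w.$$

This is a finite system with polynomial coefficients. It preserves nonnegativity and total mass, so its solution exists on $[0,1]$ and is a bounded martingale.

Set $N=N_1$ and, given $(U,B)$, draw $W$ from $\pi_1$. Then $(U,W)$ and $(U,N)$ have their original laws, and $\pi_t$ is the law of $W$ given $(U,\mathcal F_t)$. Let $K_t$ be the covariance of $x_w$ under $\pi_t$, and put

$$g=\frac1n\int_0^1\mathbb E\operatorname{tr}(K_t\Gamma_t^2)\,dt.$$

We have $d\bar x_t=-\tau^{-1}K_t\Gamma_t\,dB_t$. By Itô's formula, the drift of $\sum_w\pi_t(w)\log\pi_t(w)$ is $\operatorname{tr}(K_t\Gamma_t^2)/(2\tau^2)$. Hence, with $X=x_W$,

$$\mathbb E\langle X-\bar x_0,N-N_0\rangle=-\frac{ng}\tau,\qquad I(W;B|U)=\frac{ng}{2\tau^2}. \tag{17}$$

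**3) An upper bound on $g$.** The divergence of the new law of $(U,W,N)$ from the original law is $I(W;N|U)\le\log M$. By data processing, the error probability of the decoder under the coupling is at most $(\log M+\log2)/\log(1/P_e)$, which tends to zero. With $Y=X+N$, Fano's inequality, (11) and (17) give

$$\begin{aligned}H(W|U)+h(N|U)&\le h(Y|U)+I(W;N|U)+o(n)\\&\le\frac n2\log\Big(2\pi e\big(\tau-\tfrac{2g}{\tau}+o(1)\big)\Big)+\frac{ng}{2\tau^2}+o(n)\\&\le\frac n2\log(2\pi e\tau)-\frac{ng}{2\tau^2}+o(n).\end{aligned}$$

Comparison with (12) yields

$$g\le2\tau^2\gamma+o(1),\qquad I(W;B|U)\le n\gamma+o(n). \tag{18}$$

**4) The spectrum of $K_t$.** Given $U$, let $N'$ be a copy of $N$ independent of $(W,B)$, and set $Y'=X+N'$. Then $(U,W,N')$ has the original law, so $H(W|Y')=o(n)$. By (12) and (18),

$$h(Y'|U,\mathcal F_t)=I(W;Y'|U,\mathcal F_t)+h(N|U)\ge\frac n2\log(2\pi e\tau)-2n\gamma-o(n).$$

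The conditional covariance of $Y'$ is $\Sigma_t=K_t+\operatorname{Cov}(N|U)$. The Gaussian entropy bound therefore gives $\mathbb E\log\det(\Sigma_t/\tau)\ge-4n\gamma-o(n)$.

Let $\kappa_i\le\mu_i$ be the ordered eigenvalues of $K_t$ and $\Sigma_t$. Put $\bar p=\frac1n\mathbb E\operatorname{tr}K_t$, so that $\bar p\le p+o(1)$. Then

$$\frac1n\mathbb E\sum_id(\mu_i/\tau)\le4\gamma-\frac{p-\bar p}{\tau}+o(1). \tag{19}$$

For $y\ge1$ we have $d(y)\ge(y-1)^2/(2y)$, and hence $y-1\le\epsilon y+d(y)/(2\epsilon)$ for every $\epsilon>0$. Since $d$ is nonnegative and increases on $[1,\infty)$,

$$\min(\kappa_i,\tau)\ge(1-\epsilon)\kappa_i-\frac{\tau}{2\epsilon}d(\mu_i/\tau).$$

Average this inequality and use (19). The resulting coefficient of $p-\bar p$ is $\epsilon+1/(2\epsilon)-1$, which is positive, so that term can be dropped. With $\epsilon=\sqrt\omega$ we obtain

$$\frac1n\mathbb E\sum_i\min(\kappa_i,\tau)\ge(1-\epsilon)p-\frac{2\tau\gamma}{\epsilon}-o(1)=p(1-2\sqrt\omega)-o(1). \tag{20}$$

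**5) Conclusion.** Let $\Lambda_t=\tau^{-1}(I+K_t/(\tau\omega))$. By concavity,

$$\log\Big(1+\frac{\kappa}{\tau\omega}\Big)\ge\frac{\min(\kappa,\tau)}{\tau}\log\Big(1+\frac1\omega\Big),\qquad\kappa\ge0.$$

Thus (20) bounds $\mathbb E\log\det\Lambda_t$ from below. We also have

$$\log\det\Lambda_t+\log\det\Gamma_t^2\le\operatorname{tr}(\Lambda_t\Gamma_t^2)-n.$$

Take expectations, integrate over $t$, and use (16), (18) and (20):

$$\log\frac\sigma\tau+\frac p\tau(1-2\sqrt\omega)\log\Big(1+\frac1\omega\Big)\le\frac q\tau+\frac{g}{\tau^2\omega}-1+o(1)\le\frac q\tau+\frac{2\gamma}{\omega}-1+o(1).$$

Since $2\gamma/\omega=p/\tau$, the right side is $o(1)$. This proves (13). ∎

## Appendix B: Proof of Proposition 5

Fix $\kappa>0$. Suppose that, for arbitrarily small $\gamma>0$, there is a code sequence with

$$\log M\ge nR-o(n),\qquad P_e\le e^{-nE},\qquad R=C-\gamma,\quad E=\kappa\gamma^2.$$

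It suffices to show that $2\kappa P\delta\le T^2$.

Fix $\nu>0$, $\beta>0$ and $0<\theta<1$, and define $\epsilon>0$ by

$$d(1+\epsilon)=2\gamma+\beta\nu^2P.$$

We take $\beta$ and $\gamma$ small enough that $2T\epsilon<P$. Limits will be taken in the order $n\to\infty$, $\gamma\to0$, $\beta\to0$, $\nu\to\infty$, $\theta\to1$.

**1) Preparation.** Without conferencing, $N$ is a function of $S$, and $X=x_W$. Strict causality makes $\mathbb E[NS^{\mathsf T}]$ lower triangular with unit diagonal. Write its polar decomposition as $AO$, with $A$ positive definite and $O$ orthogonal, and put $G=OS$. Then

$$\mathbb E[NG^{\mathsf T}]=A,\qquad\det A=1,\qquad\operatorname{Cov}(N)-A^2=\operatorname{Cov}(N-AG)\ge0.$$

Let $D$ be obtained from $A$ by replacing every eigenvalue above $\nu$ with $\nu$. Then $DA\ge D^2$, and

$$D^2\le\operatorname{Cov}(N),\qquad\log\det D^2\ge-\frac{\operatorname{tr}A^2}{\nu^2}\ge-\frac{nQ}{\nu^2}. \tag{21}$$

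By Markov's inequality, a fraction at least $1/(nP+1)$ of the messages satisfy $|x_w|^2\le nP+1$. Among these, a fraction of order at least $1/n$ have $|Dx_w|^2$ in one interval of unit length. Keep only those messages. The resulting code has $\log M\ge nR-o(n)$ and $P_e\le e^{-nE+o(n)}$, and

$$|X|^2\le nP+1,\qquad|DX|^2\le\mathbb E|DX|^2+1. \tag{22}$$

Let $B$ be a standard Brownian motion independent of $(W,S)$, and consider the observation

$$\xi_t=t\sqrt\beta\,DX+B_t,\qquad0\le t\le1.$$

Define

$$\hat X_t=\mathbb E[X|\xi_{[0,t]}],\qquad K_t=\mathbb E\operatorname{Cov}(X|\xi_{[0,t]}),\qquad K=K_1,\qquad v=\tfrac1n\operatorname{tr}(KD^2).$$

Note that $K_t\ge K$. Since $v$ is bounded, we may pass to a subsequence along which it converges.

**2) A lower bound on $v$.** We have $I(W;\xi)\le\frac\beta2\mathbb E|DX|^2\le\frac n2\beta\nu^2P+O(1)$. By Fano's inequality and (2),

$$\tfrac12\log\det\big(2\pi e(K+\operatorname{Cov}N)\big)\ge h(Y|\xi)\ge nR-I(W;\xi)+h(S)-o(n).$$

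Thus $\log\det((K+\operatorname{Cov}N)/T)\ge-n\,d(1+\epsilon)-o(n)$.

In an eigenbasis of $K$, let $p_i,q_i,b_i$ be the diagonal entries of $K$, $\operatorname{Cov}N$ and $D^2$. Put $t_i=(p_i+q_i)/T$, and write $\operatorname{av}$ for the average over $i$. Then

$$0<b_i\le q_i,\qquad v=\operatorname{av}p_ib_i,\qquad\operatorname{av}q_i\le Q,\qquad\operatorname{av}t_i\le1+o(1).$$

Hadamard's inequality, applied to $K+\operatorname{Cov}N$ and to (21), gives

$$\operatorname{av}d(t_i)\le d(1+\epsilon)+o(1),\qquad\operatorname{av}\log b_i\ge-Q/\nu^2.$$

Since $d(t)\ge d(1+|t-1|)$, Jensen's inequality yields

$$\operatorname{av}|t_i-1|\le\epsilon+o(1),\qquad\operatorname{av}p_i\ge P-T\epsilon-o(1). \tag{23}$$

Set $p_i'=p_i/\max(1,t_i)$, $b_i'=b_i/\max(1,t_i)$ and $P'=\operatorname{av}p_i'$. By (23),

$$P'\ge P-2T\epsilon-o(1),\qquad\operatorname{av}\log(T/b_i')\le\log T+Q/\nu^2+\epsilon+o(1).$$

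Also $p_i'+b_i'\le T$, so $p_i'\ell(b_i')\le\log(T/b_i')$. Jensen's inequality for $\ell$, with weights proportional to $p_i'$, now gives

$$P'\,\ell\Big(\frac{\operatorname{av}p_i'b_i'}{P'}\Big)\le\log T+\frac Q{\nu^2}+\epsilon+o(1).$$

Since $\ell$ is decreasing and $v\ge\operatorname{av}p_i'b_i'$, we conclude that $v\ge v_0-o(1)$, where

$$v_0=(P-2T\epsilon)\,\ell^{-1}\Big(\frac{\log T+Q/\nu^2+\epsilon}{P-2T\epsilon}\Big). \tag{24}$$

By (8), $v_0\to P\delta$ as $\epsilon\to0$ and $\nu\to\infty$.

Finally, $\mathbb E[XX^{\mathsf T}]-K$ is positive semidefinite, and its trace is at most $nT\epsilon+o(n)$ by (22) and (23). Hence

$$\mathbb E|DX|^2\le n(v+\nu^2T\epsilon)+o(n). \tag{25}$$

**3) A rare event.** Let $y_0=\mathbb EX+\mathbb EN$. Let $\mathcal B$ be the event, determined by $(W,G)$, that either the decoder errs or both

$$|Y-y_0|^2\le ne^{2(R-E)}\qquad\text{and}\qquad|S|^2\ge n-n^{2/3}.$$

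For each message, the map $S\mapsto Y$ is a measure-preserving bijection. At outputs that correspond to $|S|^2\ge n-n^{2/3}$, the conditional density of $Y$ is therefore at most $(2\pi e)^{-n/2}e^{o(n)}$. The ball above has volume $(2\pi e)^{n/2}e^{n(R-E)+o(n)}$. Summing over the disjoint decoding regions and dividing by $M$ gives

$$\Pr(\mathcal B)\le P_e+e^{-nE+o(n)}\le e^{-nE+o(n)}. \tag{26}$$

**4) The coupling.** The innovations theorem [14] states that $\xi_t-\sqrt\beta\int_0^tD\hat X_s\,ds$ is a standard Brownian motion. Let $G_1$ be its value at $t=1$. This is a standard normal function of the path $\xi$, and

$$\mathbb E[XG_1^{\mathsf T}]=\sqrt\beta\int_0^1K_t\,dt\;D.$$

Let $G_2$ be standard normal and independent of $(W,\xi)$. Define a new joint law $\widetilde\Pr$ of the message and the state by

$$G=-\rho G_1+\sqrt{1-\rho^2}\,G_2,\qquad S=O^{\mathsf T}G,\qquad\rho=\sqrt{\frac{2\theta E}{\beta(v+\nu^2T\epsilon)}}.$$

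By (24), $\rho<1$ for small $\gamma$ and large $n$. The laws of $W$ and of $S$ are unchanged.

Expand $\mathbb E[X|G_1]$ and $N$ in Hermite polynomials of $G_1$ and $G$, respectively. In their expected inner product, the terms of degree $j$ carry the factor $(-\rho)^j$. Since $K_t\ge K$ and $DA\ge D^2$, the term of degree one is

$$-\rho\sqrt\beta\int_0^1\operatorname{tr}(K_tDA)\,dt\le-\rho\sqrt\beta\,nv.$$

By Cauchy–Schwarz, the terms of degree at least two sum to at most $\rho^2\sqrt{\mathbb E|X|^2\,\mathbb E|N|^2}\le\rho^2(nT+1)/2$. Therefore

$$\widetilde{\mathbb E}|Y-y_0|^2\le n\big(T-2\rho\sqrt\beta\,v+\rho^2T\big)+O(1). \tag{27}$$

**5) The event $\mathcal B$ remains unlikely.** Let $\mu_w$ be the law of the path $\xi$ given $W=w$, let $\mu$ be the average of these laws, and let $\mu^\circ$ be Wiener measure. Then

$$\log\frac{d\mu_W}{d\mu}=\frac\beta2|DX|^2+\sqrt\beta\langle DX,B_1\rangle+\log\frac{d\mu^\circ}{d\mu}.$$

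The second term has mean zero and variance $O(n)$. By Markov's inequality, the third exceeds $\sqrt n$ with probability at most $e^{-\sqrt n}$. By (22) and (25), there is thus a number

$$\iota=\frac{n\beta}{2}(v+\nu^2T\epsilon)+o(n)$$

such that $d\mu_W/d\mu\le e^\iota$ with probability tending to one. Note that $\rho^2\iota=\theta nE+o(n)$.

Let $F_w$ be the density, relative to the standard normal law, of the measure $\mu_w(G_1\in\cdot\,,\ d\mu_w/d\mu\le e^\iota)$. Since $G_1$ is standard normal under $\mu$, we have $0\le F_w\le e^\iota$ and $\|F_w\|_1\le1$. Hence $\|F_w\|_{1+r}\le e^{r\iota}$ for every $r>0$.

Gaussian hypercontractivity [21] states that, for standard normal vectors $G_1,G$ that are jointly Gaussian with cross-covariance $\pm\rho I$, and nonnegative functions $f_1,f_2$,

$$\mathbb E[f_1(G_1)f_2(G)]\le\|f_1\|_{1+r_1}\|f_2\|_{1+r_2}\qquad\text{if }r_1,r_2>0\text{ and }r_1r_2\ge\rho^2.$$

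Apply it to $F_w$ and the indicator of the section of $\mathcal B$ at $w$, with $r_1=\rho^2/r$ and $r_2=r$. Averaging over $w$ and using Jensen's inequality and (26), we get

$$\widetilde\Pr(\mathcal B)\le o(1)+e^{\rho^2\iota/r}\Pr(\mathcal B)^{1/(1+r)}\le o(1)+\exp\Big(nE\Big(\frac\theta r-\frac1{1+r}\Big)+o(n)\Big).$$

For a fixed $r>\theta/(1-\theta)$, this tends to zero.

**6) Conclusion.** Under the coupling $S$ is standard normal, so $|S|^2\ge n-n^{2/3}$ with probability tending to one. By Step 5, $|Y-y_0|^2>ne^{2(R-E)}$ with probability tending to one. Compare this with (27), and let $v$ and $\rho$ now denote their limits:

$$T(1-2\gamma-2E)\le e^{2(R-E)}\le T-2\rho\sqrt\beta\,v+\rho^2T.$$

We have $v\ge v_0$ and $\rho^2\le2E/(\beta v_0)$, and $v/\sqrt{v+\nu^2T\epsilon}$ increases with $v$. Substituting $E=\kappa\gamma^2$ and dividing by $2\gamma$ gives

$$v_0\sqrt{\frac{2\theta\kappa}{v_0+\nu^2T\epsilon}}\le T+T\kappa\gamma\Big(1+\frac1{\beta v_0}\Big).$$

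Let $\gamma\to0$ and then $\beta\to0$, so that $\epsilon\to0$. Then let $\nu\to\infty$ and $\theta\to1$. By (24) and (8), the result is $\sqrt{2\kappa P\delta}\le T$, as required. ∎

## References

[1] A. Lapidoth and Y. Steinberg, "The multiple access channel with causal and strictly causal side information at the encoders," in *Proc. Int. Zurich Seminar on Communications*, 2010.

[2] M. Li, O. Simeone, and A. Yener, "Message and state cooperation in a relay channel when only the relay knows the state," arXiv:1102.0768, 2011.

[3] A. Zaidi and S. Shamai (Shitz), "On cooperative multiple access channels with delayed CSI at transmitters," arXiv:1409.0454, 2014.

[4] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback–I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[5] R. G. Gallager and B. Nakiboğlu, "Variations on a theme by Schalkwijk and Kailath," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

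[6] N. Merhav, "On error exponents of encoder-assisted communication systems," arXiv:2011.10276, 2020.

[7] Y.-H. Kim, A. Lapidoth, and T. Weissman, "Error exponents for the Gaussian channel with active noisy feedback," arXiv:0909.4203, 2009.

[8] A. Lapidoth, L. Wang, and Y. Yan, "Message-cognizant assistance and feedback for the Gaussian channel," arXiv:2310.15768, 2023.

[9] E. MolavianJazi and J. N. Laneman, "A second-order achievable rate region for Gaussian multi-access channels via a central limit theorem for functions," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[10] O. Kosut, "A second-order converse bound for the multiple-access channel via wringing dependence," arXiv:2007.15664, 2020.

[11] V. Y. F. Tan, "Second-order asymptotics for the Gaussian multiple-access channel at corner points," arXiv:2608.18231, 2026.

[12] P. Austrin, P. Kaski, M. Koivisto, and J. Nederlof, "Sharper upper bounds for unbalanced uniquely decodable code pairs," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

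[13] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, 2013.

[14] M. Fujisaki, G. Kallianpur, and H. Kunita, "Stochastic differential equations for the non linear filtering problem," *Osaka J. Math.*, vol. 9, 1972.

[15] A. Horn, "On the eigenvalues of a matrix with prescribed singular values," *Proc. Amer. Math. Soc.*, vol. 5, 1954.

[16] G. Poltyrev, "On coding without restrictions for the AWGN channel," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[17] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[18] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell Syst. Tech. J.*, vol. 38, 1959.

[19] Y. Brenier, "Polar factorization and monotone rearrangement of vector-valued functions," *Comm. Pure Appl. Math.*, vol. 44, 1991.

[20] R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.*, vol. 128, 1997.

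[21] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.
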